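# A SHORT PROOF OF CONSISTENCY AND ASYMPTOTIC NORMALITY OF KERNEL ESTIMATES FOR UNIFORMLY ERGODIC MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Campos and Dorea (2005) stated quadratic mean consistency, strong consistency and asymptotic normality for kernel estimates of the stationary density of a Markov chain that is either stationary and φ-mixing, or uniformly geometrically ergodic with any initial law. Under their regularity conditions we derive all three from one elementary induction, which bounds the logarithm of the moment generating function on a fixed complex disc. Their statement needs two corrections: a localization condition on the weights, which we show is necessary for consistency where the density is positive, and a centering in the variance formula. Our bandwidth condition for strong consistency is weaker than theirs.

*Key words and phrases*: Kernel estimator, uniform ergodicity, φ-mixing, moment generating function.

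## 1. Introduction

Kernel estimation of the stationary density of a real-valued Markov chain goes back to Roussas (1969) and Rosenblatt (1970), and Athreya and Atuncar (1998) treated Harris recurrent chains. Campos and Dorea (2005), cited below as CD, allowed a state space $E\subset R^d$ and a stationary density $f$ with respect to any σ-finite measure $\nu$. Their estimator is

$$
f_n(x)=\frac1n\sum_{k=1}^n W(h_n,x,X_k),\qquad h_n\downarrow0. \tag{1.1}
$$

Their main result, Theorem 4.1, asserts quadratic mean consistency, strong consistency and asymptotic normality for uniformly geometrically ergodic chains with any initial law. The three conclusions rest on three different tools: covariance inequalities, a martingale decomposition with an exponential inequality, and Doob's proof of the central limit theorem, for whose adaptation the reader is sent to a thesis. A further argument removes stationarity.

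General theory offers two other routes. The first combines a Poisson equation, a law of large numbers for conditional variances and a martingale central limit theorem, as in Sethuraman and Varadhan (2005). Strong consistency then needs a separate concentration inequality; see Paulin (2015) and Zhu (2026) for inequalities of Bernstein type. The second is the spectral method of Nagaev (1957), from which Kloeckner (2019) obtains both concentration and normal approximation by operator perturbation theory. His Berry–Esseen bound involves the cube of the norm of the standardized summand, so for ordinary kernels it is useful only when $nh_n^{3d}\to\infty$.

We replace these arguments by Lemma 2.1, whose proof is a short induction using the Markov property and the triangle inequality. The three conclusions then follow from Cauchy's estimates, for all initial laws at once. No martingale, eigenfunction, regeneration scheme or central limit theorem is used, and nothing is quoted from CD.

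The ideas behind the lemma have precedents. Heinrich (1982) factored the transform of an $m$-dependent sum into successive ratios close to one. Our induction hypothesis is a simple instance of an invariant complex cone, as in Rugh (2010) and Dubois (2011), although we need no contraction or projective metric. The passage from a bounded analytic logarithm to tail bounds and normality is classical; see Statulevičius (1966) and Bryc (1993). What we add is a direct argument in which the bound is proportional to the *mean* of the sum. This is the scale that kernel estimation requires.

As printed, the theorem of CD is false, because its hypotheses let the mass of the weights escape to infinity (Remark 1). We add the missing condition (2.3), which ordinary kernels satisfy, and use it only in the cases where its omission makes the theorem fail. We also give the correct reading of an undefined term in the limiting variance (Remark 3).

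Section 2 contains the assumptions and the lemma. Section 3 proves the limit theorems under a mixing condition that covers stationary φ-mixing chains. Section 4 deduces the main theorem.

## 2. Preliminaries

Let $\{X_n\}_{n\ge0}$ be a Markov chain on $(E,\mathcal E)$, where $\mathcal E$ contains the Borel subsets of $E$. It has transition kernel $P$, initial law $\mu$ and stationary law $\pi(dy)=f(y)\nu(dy)$. We write $\pi\psi=\int\psi\,d\pi$ and $P\psi(y)=\int\psi(v)P(y,dv)$. A subscript on $\mathbb P$, $\mathbb E$ or var indicates the initial law or state.

DEFINITION 2.1. A point $x$ is a *ν-continuity point* of a real function $g$, written $x\in C_\nu(g)$, if for each $\epsilon>0$ we have $|g-g(x)|\le\epsilon$ ν-a.e. on some ball centered at $x$.

DEFINITION 2.2. The chain is *φ-mixing* if there are numbers $\varphi(n)\downarrow0$ such that
$$|\mathbb P_\mu(A\cap B)-\mathbb P_\mu(A)\mathbb P_\mu(B)|\le\varphi(n)\mathbb P_\mu(A)$$
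for all $k\ge0$, $A\in\sigma(X_0,\dots,X_k)$ and $B\in\sigma(X_j:j\ge k+n)$.

DEFINITION 2.3. As in CD, the chain is called *geometrically ergodic* if, for some $\alpha>0$ and $0<\rho<1$,

$$
|P^n(y,A)-\pi(A)|\le\alpha\rho^n\qquad\text{for all } y\in E,\ A\in\mathcal E,\ n\ge1. \tag{2.1}
$$

The bound is uniform in $y$, so this is what is usually called uniform ergodicity.

Fix $x\in E$ and put

$$
f_n=f_n(x),\quad w_n=W(h_n,x,\cdot),\quad B_\delta=\{y\in E:|y-x|\le\delta\},\quad \gamma_n=\nu(B_{h_n}),\quad N=n\gamma_n.
$$

The next two conditions are those of CD.

CONDITION 1. We have $x\in C_\nu(f)$, and each $w_n$ is a probability density with respect to $\nu$. For every $\delta>0$, outside $B_\delta$ the functions $w_n$ are bounded by a constant $K_\delta$ and tend to zero pointwise.

CONDITION 2. Condition 1 holds and, for some constant $K$,

$$
\gamma_n\to\gamma<\infty,\qquad N\to\infty,\qquad \gamma_nw_n\le K\quad\text{for large }n. \tag{2.2}
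$$

We say that the weights are *localized* if

$$
\theta_n(\delta):=\int_{B_\delta}w_n\,d\nu\longrightarrow1\qquad\text{for every }\delta>0. \tag{2.3}
$$

This follows from Condition 1 when $\nu$ is finite. It also holds for Lebesgue measure on $R^d$ and $W(h,x,y)=h^{-d}\kappa((x-y)/h)$, where $\kappa$ is any probability density.

*Remark* 1. Condition 2 alone does not give consistency. Let $\nu$ be counting measure on the integers, let the $X_k$ be i.i.d. with $f(0)=1/2$, and take $x=0$. Let $W(h,0,\cdot)$ be the uniform density on $\{1,\dots,\lceil1/h\rceil\}$. Then $\gamma_n=1$ for large $n$, and all hypotheses of Theorem 4.1 of CD hold. Yet $0\le f_n\le h_n\to0$. The faulty step in CD is their Lemma 2.1, which this example also contradicts.

We use the dependence structure only through the following condition.

CONDITION 3. Let $\|\cdot\|$ be the supremum norm; if $\mu=\pi$, it may instead be the π-essential supremum norm. There is an integer $r\ge1$ such that, for all bounded measurable complex functions $\psi$,

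$$
\|P^r\psi-\pi\psi\|\le\tfrac12\|\psi\|. \tag{2.4}
$$

For either norm, $\|P\psi\|$, $|\pi\psi|$ and $|\mu\psi|$ are at most $\|\psi\|$. For the second norm, pointwise inequalities below are meant π-a.e.

LEMMA 2.1. *Assume Condition 3. Let $g:E\to[0,1]$ be measurable, and put $m=\pi g$, $S_n=\sum_{k=1}^ng(X_k)$ and $c=1/(30r)$. For every $n$ there are analytic functions $L_\pi$ and $L_\mu$ on the disc $|z|<c$, vanishing at $0$, such that*

$$
\mathbb E_\pi e^{zS_n}=e^{L_\pi(z)},\qquad \mathbb E_\mu e^{zS_n}=e^{L_\mu(z)},\qquad |L_\pi|\le nm,\qquad |L_\mu-L_\pi|\le1 .
$$

PROOF. Put $u_n(y)=\mathbb E_ye^{zS_n}$ and $a_n=\pi u_n$. Both $a_n$ and $\mu u_n$ are entire functions of $z$ equal to $1$ at $0$. We show by induction that, for $|z|<c$,

$$
a_n=e^{\ell_n},\qquad |\ell_n|\le nm,\qquad \|u_n/a_n-1\|\le\tfrac12, \tag{2.5}
$$

where $\ell_n$ is analytic and $\ell_n(0)=0$. For $n=0$ take $\ell_0=0$.

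For $n\ge1$ let $j=\min(n,r)$ and $\psi=u_{n-j}/a_{n-j}$. Then $\pi\psi=1$ and $\|\psi-1\|\le1/2$. Hence $\|P^j\psi-1\|\le1/4$: if $j=r$, apply (2.4) to $\psi-1$, and otherwise $\psi=1$. The Markov property gives

$$
u_n/a_{n-j}=P^j\psi+\Delta,\qquad \Delta(y)=\mathbb E_y\big[(e^{zS_j}-1)\psi(X_j)\big].
$$

Since $|e^{zS_j}-1|\le2|z|S_j$ and $\|\psi\|\le3/2$, we have $|\Delta(y)|\le\mathbb E_yS_j/(10r)$. Now $S_j\le r$ and $\mathbb E_\pi S_j\le rm$, so

$$
\|\Delta\|\le\tfrac1{10},\qquad |\pi\Delta|\le\tfrac m{10}.
$$

Integrating against $\pi$ gives $a_n/a_{n-j}=1+\pi\Delta$. Therefore $a_n\neq0$ and

$$
\Big\|\frac{u_n}{a_n}-1\Big\|=\frac{\|P^j\psi-1+\Delta-\pi\Delta\|}{|1+\pi\Delta|}\le\frac{\frac14+\frac1{10}+\frac1{10}}{\frac9{10}}=\frac12 .
$$

The principal logarithm satisfies $|\log\zeta|\le2|\zeta-1|$ for $|\zeta-1|\le1/2$. So $\ell_n=\ell_{n-j}+\log(a_n/a_{n-j})$ is analytic, and $|\ell_n|\le(n-j)m+m/5\le nm$. This proves (2.5).

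Finally, $|\mu u_n/a_n-1|\le1/2$ by (2.5). Take $L_\pi=\ell_n$ and $L_\mu=\ell_n+\log(\mu u_n/a_n)$. □

## 3. Estimation under uniform mixing

**Conditions 2 and 3 are assumed throughout this section**, and $n$ is large enough that $0<\gamma_n<\infty$ and $\gamma_nw_n\le K$.

The results apply to every stationary φ-mixing chain, with no assumption on the rate. Indeed, for $A\in\mathcal E$ the signed measure $B\mapsto\mathbb P_\pi(X_0\in A,X_r\in B)-\pi(A)\pi(B)$ vanishes on π-null sets and has total variation at most $2\varphi(r)\pi(A)$. With the essential supremum norm, this gives

$$
\Big|\int_A(P^r\psi-\pi\psi)\,d\pi\Big|\le2\varphi(r)\pi(A)\|\psi\| .
$$

As $A$ is arbitrary, (2.4) holds once $\varphi(r)\le1/4$.

We begin with the bias. For a given $\delta>0$, write $w_n'=w_n1_{B_\delta}$ and $w_n''=w_n-w_n'$. By Condition 1 and bounded convergence,

$$
\pi w_n''\to0. \tag{3.1}
$$

PROPOSITION 3.1. *The sequence $\pi w_n$ is bounded. It converges to $f(x)$ if and only if $f(x)=0$ or (2.3) holds.*

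PROOF. Let $\epsilon>0$. For all small $\delta$ we have $|f-f(x)|\le\epsilon$ ν-a.e. on $B_\delta$, so (3.1) gives

$$
\limsup_{n\to\infty}|\pi w_n-f(x)\theta_n(\delta)|\le\epsilon .
$$

This proves boundedness and sufficiency. Conversely, if $\pi w_n\to f(x)>0$, then $\liminf_n\theta_n(\delta)\ge1-\epsilon/f(x)$ for small $\delta$, and hence for all $\delta$ by monotonicity. Let $\epsilon\downarrow0$. □

PROPOSITION 3.2. *As $n\to\infty$,*

$$
\mathbb E_\mu f_n=\pi w_n+O(N^{-1}),\qquad \operatorname{var}_\mu f_n=\operatorname{var}_\pi f_n+O(N^{-2}),\qquad \operatorname{var}_\mu f_n=O(N^{-1}). \tag{3.2}
$$

*Moreover, uniformly in complex $s$ with $|s|\le s_0:=c/(2K)$,*

$$
\mathbb E_\mu e^{sN(f_n-\mathbb E_\mu f_n)}=\exp\big\{\tfrac12s^2N^2\operatorname{var}_\mu f_n+O(N|s|^3)\big\}. \tag{3.3}
$$

PROOF. Apply Lemma 2.1 to $g=\gamma_nw_n/K$. Then $S_n=Nf_n/K$, and $1+nm=1+N\pi w_n/K=O(N)$ by Proposition 3.1. Write $L_\mu(z)=\sum_{k\ge1}b_kz^k$, so that $b_1=\mathbb E_\mu S_n$ and $2b_2=\operatorname{var}_\mu S_n$.

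By Cauchy's estimates, $|b_k|\le(1+nm)c^{-k}$, and the $k$th coefficient of $L_\mu-L_\pi$ has modulus at most $c^{-k}$. The cases $k=1,2$ give (3.2). For $|z|\le c/2$ we have $\sum_{k\ge3}|b_kz^k|\le2(1+nm)|z/c|^3$, and setting $z=Ks$ gives (3.3). □

THEOREM 3.1. (Quadratic mean consistency) *If $f(x)=0$ or (2.3) holds, then $\mathbb E_\mu(f_n-f(x))^2\to0$. Otherwise $f_n$ does not converge to $f(x)$, even in probability.*

PROOF. By (3.2), $\mathbb E_\mu(f_n-\pi w_n)^2=O(N^{-1})$. Now apply Proposition 3.1. □

THEOREM 3.2. (Strong consistency) *Suppose that*

$$
\sum_{n}e^{-\beta n\gamma_n}<\infty\qquad\text{for every }\beta>0. \tag{3.4}
$$

*Then $f_n-\mathbb E_\mu f_n\to0$ $\mathbb P_\mu$-a.s. If also $f(x)=0$ or (2.3) holds, then $f_n\to f(x)$ $\mathbb P_\mu$-a.s.*

PROOF. By (3.2), the exponent in (3.3) has modulus at most $CN|s|^2$ for some constant $C>0$. Given $\epsilon>0$, let $s=\min\{s_0,\epsilon/(2C)\}$. Markov's inequality, applied with $s$ and $-s$, gives

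$$
\mathbb P_\mu(|f_n-\mathbb E_\mu f_n|\ge\epsilon)\le2e^{-Ns\epsilon+CNs^2}\le2e^{-Ns\epsilon/2}.
$$

The Borel–Cantelli lemma proves the first claim. The second follows from (3.2) and Proposition 3.1. □

*Remark* 2. CD assume (3.4) with $\gamma_n^2$ in place of $\gamma_n$. Since $\gamma_n$ is bounded for large $n$, their assumption implies ours. For Lebesgue measure on $R^d$, (3.4) holds as soon as $nh_n^d/\log n\to\infty$.

To identify the limiting variance we use the further regularity assumed in CD.

CONDITION 4. The kernel $P$ has a density with respect to $\nu$, and the $k$-step densities $p^{(k)}$ satisfy $(x,x)\in C_{\nu\times\nu}(p^{(k)})$ for all $k\ge1$. The limit $\tau^2=\lim_n\gamma_n\int w_n^2\,d\nu$ exists.

PROPOSITION 3.3. *Assume Condition 4, and that $\gamma f(x)=0$ or (2.3) holds. Then $N\operatorname{var}_\mu f_n\to\sigma^2(x)$, where*

$$
\sigma^2(x)=f(x)\tau^2-\gamma f^2(x)+2\sum_{k\ge1}\gamma f(x)\big[p^{(k)}(x,x)-f(x)\big] \tag{3.5}
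$$

*and the series converges absolutely.*

PROOF. By (3.2) it suffices to treat $\operatorname{var}_\pi f_n$. By stationarity,

$$
N\operatorname{var}_\pi f_n=c_{n,0}+2\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)c_{n,k},\qquad c_{n,k}=\gamma_n\,\pi\big[w_nP^k(w_n-\pi w_n)\big].
$$

Since $\|\gamma_n(w_n-\pi w_n)\|\le K$, iterating (2.4) gives $|c_{n,k}|\le K2^{-\lfloor k/r\rfloor}\pi w_n$. If $f(x)=0$, then $\pi w_n\to0$ and the proof is complete.

We may therefore assume that $\gamma=0$ or (2.3) holds. By dominated convergence, it is enough to find $\lim_nc_{n,k}$ for each $k$. In both cases, for every $\delta>0$,

$$
\gamma_n(\pi w_n)^2\to\gamma f^2(x),\qquad \gamma_n\theta_n^2(\delta)\to\gamma,\qquad \gamma_n\int (w_n')^2\,d\nu\to\tau^2. \tag{3.6}
$$

The last limit holds because $\gamma_n\int(w_n'')^2d\nu\le\min\{\gamma_nK_\delta,\ K(1-\theta_n(\delta))\}$.

Consider $\gamma_n\mathbb E_\pi[w_n(X_0)w_n(X_k)]=c_{n,k}+\gamma_n(\pi w_n)^2$. Replacing $w_n$ by $w_n'$ in this expectation changes it by at most $2K\pi w_n''$, which tends to $0$ by (3.1). For $k=0$ and $k\ge1$ respectively, what remains is

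$$
\gamma_n\int(w_n')^2f\,d\nu,\qquad \gamma_n\iint w_n'(u)w_n'(v)f(u)p^{(k)}(u,v)\,\nu(du)\nu(dv).
$$

Given $\epsilon>0$, choose $\delta$ so that $f(u)$ and $f(u)p^{(k)}(u,v)$ are a.e. within $\epsilon$ of their values at $u=v=x$, on $B_\delta$ and $B_\delta\times B_\delta$ respectively. Use (3.6), letting $n\to\infty$ and then $\epsilon\downarrow0$. We obtain

$$
c_{n,0}\to f(x)\tau^2-\gamma f^2(x),\qquad c_{n,k}\to\gamma f(x)\big[p^{(k)}(x,x)-f(x)\big]\quad(k\ge1).\qquad\square
$$

THEOREM 3.3. (Asymptotic normality) *Under the hypotheses of Proposition 3.3,*

$$
\sqrt{n\gamma_n}\,(f_n-\mathbb E_\mu f_n)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2(x)), \tag{3.7}
$$

*where $\mathcal N(0,0)$ is the point mass at $0$.*

PROOF. Fix a real $t$ and put $s=it/\sqrt N$ in (3.3). The characteristic function of the left side of (3.7) equals

$$
\exp\{-\tfrac12t^2N\operatorname{var}_\mu f_n+O(N^{-1/2})\},
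$$

which tends to $e^{-t^2\sigma^2(x)/2}$. Lévy's continuity theorem completes the proof. □

*Remark* 3. Formula (3.17) of CD contains a term $p_{1,k+1}(x,x)$ that is not defined there. It agrees with (3.5) when that term is read as $f(x)p^{(k)}(x,x)-f^2(x)$. Without the centering, the series would diverge for i.i.d. observations whenever $\gamma f(x)>0$.

When $\gamma f(x)>0$, condition (2.3) cannot simply be omitted from Theorem 3.3. In the example of Remark 1 we have $\tau^2=0$, and (3.5) would give the value $-1/4$.

## 4. Estimation under geometric ergodicity

Section 3 already allows an arbitrary initial law, so it only remains to check Condition 3.

THEOREM 4.1. *Let the chain satisfy (2.1), let $\mu$ be any initial law, and assume Condition 2.*

(a) *If $f(x)=0$ or (2.3) holds, then $\mathbb E_\mu(f_n(x)-f(x))^2\to0$. If in addition (3.4) holds, then $f_n(x)\to f(x)$ $\mathbb P_\mu$-a.s.*

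(b) *If $f(x)>0$ and (2.3) fails, then $f_n(x)$ does not converge to $f(x)$ in probability.*

(c) *If Condition 4 holds, and $\gamma f(x)=0$ or (2.3) holds, then (3.7) holds with $\sigma^2(x)$ given by (3.5).*

PROOF. By (2.1), the signed measure $P^r(y,\cdot)-\pi$ has total variation at most $2\alpha\rho^r$ for every $y$. Thus Condition 3 holds with the supremum norm once $\alpha\rho^r\le1/4$. Apply Theorems 3.1, 3.2 and 3.3. □
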